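\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tc}{\widetilde c}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}

\title{A Short Proof of the Regret Bound for Inventory Management\\ with Censored Demand Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the repeated newsvendor problem in which demands are arbitrary, inventory levels are discrete, and only sales are observed. Lugosi, Markakis, and Neu proved that the Exponentially Weighted Forecaster has near-optimal expected regret in this setting. We give a short, self-contained proof of their theorem, for the same policy and parameters, with a slightly smaller bound. Earlier arguments compute a moment of the cost estimate for each action and then control a sum over the actions. We replace both steps by one pointwise inequality: at an independently drawn inventory level, the importance weight is at most $1/\max\{U,V\}$, where $U$ and $V$ are independent and uniform on $(0,1)$. The proof uses no graph theory and no forced exploration. We also show that a different policy, which only smooths past sales, removes all logarithmic factors from the bound.

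\medskip
\noindent\textbf{Keywords:} newsvendor problem, censored demand, regret, exponential weights, coupling.
\end{abstract}

\section{Introduction}

We study a firm that stocks a perishable product over $T$ periods, choosing each time among $N$ inventory levels. Unmet demand goes unrecorded. A low order therefore hides what a higher one would have sold, and the manager's decisions determine how much she learns. The demand sequence is fixed in advance but otherwise arbitrary, and a policy is judged by its regret against the best constant level.

The main theorem of \citet{LMN17} says that censoring costs little. Let $\beta$ be the largest possible cost of one period, and set
\begin{equation}\label{params}
L=\log\left(2\beta TN^3+N+2\right),\qquad
\gamma=\frac1{2\beta T},\qquad
\eta=\sqrt{\frac{\log N}{4\beta^2TL}}.
\end{equation}
Their Theorem~1 states that the Exponentially Weighted Forecaster (EWF), run with their cost estimator, exploration rate $\gamma$, and learning rate $\eta$, has expected regret
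\begin{equation}\label{original}
\E[\R(T)]\le 4\beta\sqrt{TL\log N}+2\beta\sqrt{T\log N}+1.
\end{equation}
Our goal is to prove this statement with as little machinery as possible.\footnote{Numbering and comparisons refer to the arXiv version of their paper.} We first review the existing arguments, and then describe what ours removes from them.

\subsection{Related Literature}

For independent and identically distributed demand, \citet{HR09} obtains regret of order $\sqrt T$ by online gradient descent, with the help of a lost-sales indicator when quantities are discrete. \citet{BM13} studies how the regret depends on what is observed. \citet{LMN17} dispenses with both the indicator and the distributional assumption.

The proof of Eq.~\eqref{original} follows the potential argument of \citet{ACFS02}. A second-moment calculation then leads to the sum $\sum_i p_i/P_i$, where $p_i$ is the probability of ordering $i$ and $P_i$ that of ordering at least $i$. This sum is the difficulty, since it can be as large as $(N+1)/2$; see Fact~4 in \citet{A17}. It is controlled by Lemma~16 of the latter paper, a result on directed graphs that rests on a discretization and on Tur\'an's theorem. That lemma needs a positive lower bound on the probabilities, which forced exploration supplies.

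Two works on related feedback models come closest to ours. \citet{CGGG17} meets the same sum in the analysis of Exp3-RTB, an algorithm for setting reserve prices. It sets one term aside, compares the others with $\int dx/x$, and uses forced exploration to keep the integral finite. Carried over to the newsvendor problem, this gives the simplest earlier route to Eq.~\eqref{original} that we know. \citet[Section~3]{ZZLM26} shows that exponential weights with unbiased estimates needs no forced exploration on directed feedback graphs with self-loops. It computes a damped second moment, arrives at a sum of the form $\sum_i p_i/(P_i+\eta)$, and bounds it by a graph lemma of \citet{KNVM14}. The two arguments can be spliced so as to avoid both the graph lemma and the exploration, but the moment calculation and the sum over actions remain.

\subsection{Main Contributions}

\begin{itemize}
\item[(1)] We prove Eq.~\eqref{original} without computing a second moment of the estimator or bounding a sum of probability ratios. Lemma~\ref{dom}, whose proof has three sentences, dominates the relevant estimate by a random variable whose law does not depend on the weights, the demand, or $N$. One elementary integral is left. The resulting bound omits the middle term of Eq.~\eqref{original}, and the proof covers every exploration rate, including zero.
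\item[(2)] We give a different policy with expected regret at most $5\beta\sqrt T$. This is below the right-hand side of Eq.~\eqref{original} whenever $N\ge2$. It shows that the minimax regret does not grow with $N$, a dependence that \citet{LMN17} leaves open. This result is not used in (1).
\end{itemize}

The potential argument in (1) is the classical one. Inverse-transform sampling is also standard, as is the use of an independent copy of the action, which appears in the multi-retailer analysis of \citet{LMN17}. What we contribute is the pointwise domination. Compared with the original proof, it saves the whole combinatorial argument. Compared with the Exp3-RTB route, which is already short, it saves two calculations and one hypothesis.

\subsection{Outline of the Paper}

Section~2 describes the model and the EWF policy, and states the main result. Section~3 presents the policy without logarithmic factors, and Section~4 concludes. The two theorems are proved in the Appendix. No proof relies on a cited result.

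\section{The Repeated Newsvendor with Censored Demand}

\subsection{Problem Formulation}

Fix demands $d_1,\dots,d_T\in\{0,\dots,D\}$ and a set $\I\subseteq\{0,\dots,D\}$ of $N$ inventory levels. In period $t$ the manager chooses $I_t\in\I$, observes the sales $S_t=\min\{I_t,d_t\}$, and incurs the cost $c(I_t,d_t)$, where
\[
c(i,d)=h(i-d)^++b(d-i)^+,\qquad h,b>0.
\]
All costs lie in $[0,\beta]$, with $\beta=D\max\{h,b\}$. Let $i^*\in\I$ minimize $\sum_t c(i,d_t)$. The regret is
\[
\R(T)=\sum_{t=1}^T\big(c(I_t,d_t)-c(i^*,d_t)\big).
\]
It vanishes if $N=1$, so we assume $N\ge2$. We write $\PP_t$ and $\E_t$ for probability and expectation given $I_1,\dots,I_{t-1}$, and put
\[
p_i(t)=\PP_t(I_t=i),\qquad P_i(t)=\PP_t(I_t\ge i).
\]

\subsection{Feedback Structure and Sampling}

Although costs are not observed, their differences can be read from sales. Define
\begin{equation}\label{shift}
\ell(i,d)=hi-(h+b)\min\{i,d\}+\beta=c(i,d)-bd+\beta.
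\end{equation}
By the first expression, $\ell(i,d_t)$ is known whenever $I_t\ge i$, since then $\min\{i,d_t\}=\min\{i,S_t\}$. By the second, $0\le\ell(i,d)\le2\beta$.

Let $U_1,V_1,\dots,U_T,V_T$ be independent and uniform on $(0,1)$. Without changing the law of a policy, we may generate its decisions as $I_t=\max\{i\in\I:U_t\le P_i(t)\}$, so that
\begin{equation}\label{sample}
I_t\ge i\quad\Longleftrightarrow\quad U_t\le P_i(t),\qquad i\in\I.
\end{equation}
For the analysis only, let $J_t=\max\{i\in\I:V_t\le P_i(t)\}$. Given the past, $J_t$ is an independent copy of $I_t$.

\subsection{The Exponentially Weighted Forecaster}

The cost estimator of \citet{LMN17} is\footnote{They write $v_i^T\mathbb S_ie_d+\beta$ for $\ell(i,d)$. The two agree: $\mathbb S_ie_d$ is the unit vector marking the sales $\min\{i,d\}$, and the entry of $v_i$ for sales $s$ is $hi-(h+b)s$.}
\begin{equation}\label{est}
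\tc(i,d_t)=\frac{\II{I_t\ge i}}{P_i(t)}\,\ell(i,d_t),\qquad i\in\I.
\end{equation}
Let $W_i(t)=\exp\big(-\eta\sum_{\tau\le t}\tc(i,d_\tau)\big)$ and $W(t)=\sum_iW_i(t)$, so that $W(0)=N$. The EWF policy uses the probabilities
\[
p_i(t)=(1-\gamma)q_i(t)+\frac\gamma N,\qquad\text{where}\quad q_i(t)=\frac{W_i(t-1)}{W(t-1)}.
\]
The weights are positive, so the estimator is well defined for every $\gamma\in[0,1]$. We need two of its properties. The first is due to \citet{LMN17}.

\begin{lemma}[Cost Differences]\label{mean}
For all $i,j\in\I$,
\[
\E_t\big[\tc(i,d_t)-\tc(j,d_t)\big]=c(i,d_t)-c(j,d_t).
\]
\end{lemma}

\begin{proof}
We have $\E_t[\tc(i,d_t)]=\ell(i,d_t)$, and by Eq.~\eqref{shift}, $\ell(i,d_t)-c(i,d_t)$ does not depend on $i$.
\end{proof}

The second says that the estimate at $J_t$ is large only if two independent draws both fall far into the upper tail.

\begin{lemma}[Domination]\label{dom}
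In every period,
\[
0\le\tc(J_t,d_t)\le\frac{2\beta}{\max\{U_t,V_t\}}.
\]
\end{lemma}

\begin{proof}
By definition, $V_t\le P_{J_t}(t)$. By Eq.~\eqref{sample}, the estimate is zero unless $U_t\le P_{J_t}(t)$ as well. In that case it equals $\ell(J_t,d_t)/P_{J_t}(t)$, with numerator in $[0,2\beta]$ and denominator at least $\max\{U_t,V_t\}$.
\end{proof}

\begin{theorem}\label{main}
For any $\eta>0$, $\gamma\in[0,1]$, and $L\ge0$, the EWF policy with the estimator in Eq.~\eqref{est} satisfies
\begin{equation}\label{general}
\E[\R(T)]\le\frac{\log N}{\eta}+4\beta^2\eta TL+4\beta Te^{-L}+\gamma\beta T.
\end{equation}
In particular, with the values in Eq.~\eqref{params},
\[
\E[\R(T)]\le4\beta\sqrt{T\log N\,\log\left(2\beta TN^3+N+2\right)}+\frac34,
\]
which implies Eq.~\eqref{original}.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The value of $\gamma$ in Eq.~\eqref{params} is a probability only if $2\beta T\ge1$. Otherwise every policy has regret at most $\beta T<1/2$, and there is nothing to prove.

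\subsection{The Role of Forced Exploration}

\citet{LMN17} measures the benefit of ``information stalking'' by the term $\gamma/N$, and observes that it can be made very small. Theorem~\ref{main} allows it to be dropped, in agreement with \citet{ZZLM26}. For $T\ge2$, take $\gamma=0$, $L=\frac12\log T$, and $\eta=\sqrt{\log N/(4\beta^2TL)}$. Then
\[
\E[\R(T)]\le2\beta\sqrt{2T\log T\log N}+4\beta\sqrt T.
\]

\section{Minimax Regret and the Sales-Smoothing Forecaster}

Eq.~\eqref{sample} suggests updating the tail probabilities directly, without weights or cost estimates. List the levels as $i_0<\dots<i_{N-1}$, and let $\Delta=i_{N-1}-i_0$. For $k\ge1$, call the $w_k=i_k-i_{k-1}$ units between two consecutive levels the $k$th \emph{layer}. The fraction of this layer that a quantity $d$ fills is
\[
s_k(d)=\frac{\min\{i_k,d\}-\min\{i_{k-1},d\}}{w_k}\in[0,1].
\]
It is nonincreasing in $k$, because $s_{k+1}(d)>0$ implies $s_k(d)=1$. Moreover, either $I_t\ge i_k$ or $I_t\le i_{k-1}$, so
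\begin{equation}\label{sold}
s_k(S_t)=\II{I_t\ge i_k}\,s_k(d_t).
\end{equation}

Put $\rho=h/(h+b)$ and $\lambda=1/(2\sqrt T)$. The \emph{Sales-Smoothing Forecaster} (SSF) orders at least $i_k$ with probability $Q_k(t)$, where $Q_k(1)=1$ and
\begin{equation}\label{ssf}
Q_k(t+1)=\min\big\{1,\ (1-\lambda\rho)Q_k(t)+\lambda s_k(S_t)+\lambda^2\big\},\qquad k=1,\dots,N-1.
\end{equation}
By induction, $1\ge Q_1(t)\ge\dots\ge Q_{N-1}(t)\ge\lambda$. Indeed, the update is nondecreasing in $Q_k(t)$ and in $s_k(S_t)$, and $(1-\lambda\rho)\lambda+\lambda^2\ge\lambda$. These numbers are therefore the tail probabilities of a distribution on $\I$.

The policy draws on several earlier ideas. Treating units separately is familiar in inventory theory; see \citet{MT08}. A single layer reveals its outcome when it is stocked, as in the apple-tasting problem of \citet{HLL00}. Linear updates analyzed through $\log(1+y)\ge y-y^2$ come from the Prod algorithm of \citet{CMS07}, and \citet{ZM24} adapts Prod to bandit feedback by adding a small bias. The point specific to our setting is that Eq.~\eqref{ssf} keeps the layers in order, so that one inventory decision serves all of them.

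\begin{theorem}\label{logfree}
The SSF policy satisfies
\[
\E[\R(T)]\le\frac52(h+b)\Delta\sqrt T\le5\beta\sqrt T.
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

For $N\ge2$, Eq.~\eqref{params} gives $L\ge\log4$, so the right-hand side of Eq.~\eqref{original} exceeds $5.5\beta\sqrt T$. The guarantee of Theorem~\ref{logfree} is thus always the smaller of the two.

When $h=b$, it is optimal up to a constant factor, by the usual coin-tossing argument. Draw the demands independently and uniformly from $\{i_0,i_{N-1}\}$. Every policy, even one that sees past demands, has expected total cost $h\Delta T/2$. The better of the two extreme levels costs $h\Delta(T-|X|)/2$, where $X$ is a sum of $T$ independent random signs. H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\sqrt{T/3}$. Hence, for every $\I$, the minimax regret lies between $h\Delta\sqrt{T/12}$ and $5h\Delta\sqrt T$, with or without censoring.

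\section{Concluding Remarks}

Lemma~\ref{dom} explains the factor $L$ in Eq.~\eqref{original}. The variable $1/\max\{U,V\}$ exceeds $y\ge1$ with probability $y^{-2}$, so its second moment diverges, but only logarithmically. Theorem~\ref{logfree} shows that this factor is not inherent in the inventory problem. We do not know whether the EWF policy itself must incur it on some fixed demand sequence. We also leave open whether the SSF policy extends to the tracking and multi-retailer settings of \citet{LMN17}.

\section*{Appendix: Proofs of the Theorems}

\subsection*{Proof of Theorem \ref{main}}

Let $\phi(y)=e^{-y}-1+y$, so that $0\le\phi(y)\le\min\{y,y^2/2\}$ for $y\ge0$. The variable $\max\{U_t,V_t\}$ has density $2m$ on $(0,1)$. Since $J_t$ is an independent copy of $I_t$, Lemma~\ref{dom} gives
\begin{equation}\label{rem}
\E_t\sum_ip_i(t)\,\phi\big(\eta\tc(i,d_t)\big)
=\E_t\,\phi\big(\eta\tc(J_t,d_t)\big)
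\le\int_0^1\min\Big\{4\beta\eta,\frac{4\beta^2\eta^2}{m}\Big\}\,dm
\le4\beta\eta e^{-L}+4\beta^2\eta^2L,
\end{equation}
where the last step splits the integral at $m=e^{-L}$.

Next, $W_{i^*}(T)\le W(T)$ and $\log x\le x-1$ give
\[
-\eta\sum_t\tc(i^*,d_t)-\log N
\le\sum_t\log\frac{W(t)}{W(t-1)}
\le\sum_t\sum_iq_i(t)\Big(\phi\big(\eta\tc(i,d_t)\big)-\eta\tc(i,d_t)\Big).
\]
Multiply by $(1-\gamma)/\eta$ and take expectations. Apply Lemma~\ref{mean} to the linear terms, and $(1-\gamma)q_i(t)\le p_i(t)$ together with Eq.~\eqref{rem} to the terms in $\phi$. This yields
\[
\E\sum_t\sum_i(1-\gamma)q_i(t)\big(c(i,d_t)-c(i^*,d_t)\big)
\le\frac{\log N}{\eta}+4\beta^2\eta TL+4\beta Te^{-L}.
\]
Replacing $(1-\gamma)q_i(t)$ by $p_i(t)$ turns the left-hand side into $\E[\R(T)]$, and adds at most $\gamma\beta T$ because costs lie in $[0,\beta]$. This proves Eq.~\eqref{general}.

With the values in Eq.~\eqref{params}, the first two terms of Eq.~\eqref{general} each equal $2\beta\sqrt{TL\log N}$. The third is at most $2/N^3\le1/4$, and the fourth is $1/2$. \qed

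\subsection*{Proof of Theorem \ref{logfree}}

Let $g_k(t)=\rho-s_k(d_t)\in[-1,1]$ and $u_k=\II{i^*\ge i_k}$. By Eq.~\eqref{shift}, $c(i_k,d_t)-c(i_{k-1},d_t)=(h+b)w_kg_k(t)$. Hence
\begin{equation}\label{layers}
\E[\R(T)]=(h+b)\sum_{k=1}^{N-1}w_k\,\E\sum_t\big(Q_k(t)-u_k\big)g_k(t).
\end{equation}

Fix $k$ and $t$, and abbreviate $Q=Q_k(t)$, $g=g_k(t)$, and $u=u_k$. Eq.~\eqref{ssf} reads $Q_k(t+1)=\min\{1,Q(1+y)\}$, where
\[
y=-\lambda\rho+\frac{\lambda s_k(S_t)+\lambda^2}{Q}\ge-\frac12.
\]
By Eq.~\eqref{sold} and $Q\ge\lambda$,
\[
\E_t[y]=-\lambda g+\frac{\lambda^2}{Q},\qquad
|\E_t[y]|\le2\lambda,\qquad
\operatorname{Var}_t(y)\le\frac{\lambda^2}{Q}.
\]
Now $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, and the term $\lambda^2/Q$ in the mean cancels the variance:
\[
\E_t\log(1+y)\ge\E_t[y]-\operatorname{Var}_t(y)-(\E_t[y])^2\ge-\lambda g-4\lambda^2.
\]

Let $\Phi(x)=x-u\log x$. This function is nondecreasing on $[1,\infty)$, so truncation at $1$ cannot increase it. Therefore
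\[
\E_t\,\Phi\big(Q_k(t+1)\big)-\Phi(Q)
\le Q\,\E_t[y]-u\,\E_t\log(1+y)
\le-\lambda(Q-u)g+(1+4u)\lambda^2.
\]
Take expectations and sum over $t$. Since $\Phi(Q_k(1))=1$, $\Phi\ge u$, and $\lambda^2T=1/4$, we obtain
\[
\E\sum_t\big(Q_k(t)-u\big)g_k(t)\le\frac{(1-u)+(1+4u)/4}{\lambda}=\frac52\sqrt T.
\]
Substituting in Eq.~\eqref{layers} and using $\sum_kw_k=\Delta$ gives the first inequality of the theorem. The second follows from $(h+b)\Delta\le2\beta$. \qed

\end{document}
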